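# Learning Two-layer Neural Networks with Fewer Outputs than Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a ReLU network
$$y=A\sigma(Wx+b)+\xi$$
with $k$ hidden units and $m<k$ outputs under an unknown input distribution. The polynomial-time algorithm of Ge, Kuditipudi, Li and Wang requires symmetric inputs, zero biases and $\operatorname{rank}(A)=k$. We give an algorithm that needs none of these.

It runs in polynomial time in two regimes. In the first, $A$ is randomly oriented, $k-m\le k^{1-\delta}$, and the preactivations are spread over many units. In the second, the weights are incoherent, the biases are not too small, and $k$ is any fixed power of $m$. For every constant ratio $k/m$, it also learns smoothed networks under every input distribution on the unit ball in almost polynomial time. The algorithm uses the moments of the noise and returns a predictor with small mean squared error. It succeeds whenever a low-degree polynomial can recover the hidden layer from the input and output together.

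## 1 Introduction

Little is known about when a neural network can be learned efficiently, even if the labels come from a network with one hidden layer. Most positive results assume Gaussian inputs. An important exception is the work of Ge, Kuditipudi, Li and Wang (2019) on the model
$$y=A\sigma(Wx+b)+\xi, \tag{1}$$
where $W\in\mathbb R^{k\times d}$, $A\in\mathbb R^{m\times k}$, $\sigma$ is the coordinatewise ReLU, and $\xi$ is noise. For $b=0$ and $k\le d$, they recover the weights under any non-degenerate symmetric input distribution.

Their method finds linear functions of $y$ that isolate single hidden units. It therefore needs $\operatorname{rank}(A)=k$, and in particular $m\ge k$. They pose removing this requirement and allowing biases as open problems. Some replacement for the rank assumption is needed, because single-output networks are hard to learn in the worst case under a cryptographic assumption (Daniely and Vardi, 2021).

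We address both problems without assuming symmetry. When $m<k$, the equation $Ah=y$ determines the hidden layer $h$ only up to $\ker A$. The input determines $h$ completely, but a polynomial in $x$ needs degree of order $1/\epsilon$ to approximate a ReLU uniformly within $\epsilon$. We show that polynomials in the *pair* $(x,y)$ can do exponentially better, and that the existence of such a polynomial is enough for learning.

### 1.1 Our Results

Let $n$ bound all dimensions and norms, and let $\epsilon$ be the target mean squared error. Inputs lie in the unit ball.

**Theorem 1 (informal).** *For each $\delta>0$ there is $c>0$ such that network (1) can be learned in time $\mathrm{poly}(n,1/\epsilon)$, for $k\ge n^\delta$ and $\epsilon\ge\exp(-k^{c/2})$, in both of the following cases.*

*(a) $A$ is randomly oriented (for example Gaussian), $m\ge k-k^{1-\delta}$, and $Wx+b$ is not concentrated on a few coordinates. Otherwise $W$, $b$ and the input distribution are arbitrary.*

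*(b) The rows of $W$ are unit vectors with pairwise inner products at most $k^{-\delta}$ in absolute value, as are the columns of $A$, and $k^{-c}\le|b_i|\le1$. The input distribution is arbitrary and may depend on the weights.*

Case (a) includes bias-free Gaussian networks under every fixed distribution on the sphere. In case (b), $k$ can be any fixed power of both $m$ and $d$.

Our second result weakens the rank assumption directly: it is needed only for the units that are close to their threshold on the current input.

**Theorem 2 (informal).** *Normalize the first layer so that $\max_i\|w_i\|+\max_i|b_i|\le1$. Suppose that on each input, the columns of $A$ belonging to units within $\gamma$ of their threshold have smallest singular value at least $\|A\|/\kappa$. For constant $\gamma$ and $\kappa$, the network can be learned in time $(n/\epsilon)^{O((\log\log(n/\epsilon))^2)}$.*

Perturbing the weights is enough to establish this condition. The input distribution need not be perturbed.

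**Theorem 3 (informal).** *Fix any input distribution and any normalized network with $k=O(m)$. After a random perturbation of $A$ and $b$ of small constant size, the running time of Theorem 2 holds. Bias-free Gaussian networks with $k\le m\cdot\mathrm{polylog}(n)$ can be learned in quasi-polynomial time under every fixed distribution on the sphere.*

To our knowledge, earlier distribution-free algorithms for these classes take time exponential in a power of $1/\epsilon$ or of $k$.

Our guarantees are weaker than those of Ge et al. in two respects. First, we return a predictor that is accurate under the input distribution, and we do not recover the weights. For arbitrary distributions the weights are not identifiable. Second, we assume that low-order moments of the noise are known or can be estimated. Repeated labels at a single input suffice for this (Section 3.4).

Section 2 defines the model and the notion of a decoder. Section 3 gives the algorithm and the formal versions of Theorems 1 and 2. The appendices contain the remaining proofs and the smoothed analysis.

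### 1.2 Related Work

**Networks with many outputs.** The closest results are those of Ge et al. (2019) and Bakshi, Jayaram and Woodruff (2019). Their polynomial-time algorithms need $A$ to have full column rank. For rank-deficient $A$, Bakshi et al. give an algorithm for noiseless Gaussian data whose running time is exponential in $k$. Wang et al. (2020) learn two-layer residual units by convex programming.

**Gaussian input.** A single output suffices under Gaussian inputs if the weights are non-degenerate (Awasthi, Tang and Vijayaraghavan, 2021) or the output weights are positive (Zheng, 2026; Diakonikolas et al., 2026). These methods use the exact form of the input distribution.

**General input distributions.** Kernel methods are distribution-free, but for ReLU networks their running time is exponential in a power of $1/\epsilon$ (Goel et al., 2017; Goel and Klivans, 2019). Daniely, Srebro and Vardi (2023) learn random ReLU networks of constant depth, with any number of outputs, in time $n^{\mathrm{poly}(1/\epsilon)}$. Our kernel and our use of Chebyshev expansions follow Shalev-Shwartz, Shamir and Sridharan (2011). That approach alone handles the case of Theorem 2 in which no unit is ever near its threshold.

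**Forecasting and convex relaxation.** Our update rule is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). Farina and Perdomo (2026) give an efficient kernel version for forecasting vectors of moments, and Lemma 3 is a variant of their guarantee. The semidefinite relaxation of $h(h-s)=0$ was used to verify known networks by Raghunathan, Steinhardt and Liang (2018). Our decoders resemble iterative thresholding in compressed sensing (Blumensath and Davies, 2009). Our contribution is to construct polynomial decoders for rank-deficient networks and to show that they imply learnability.

## 2 Preliminaries

### 2.1 Network Model

The input $x$ is drawn from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. Write
$$s=Wx+b,\qquad h=\sigma(s),\qquad f(x)=Ah,\qquad y=f(x)+\xi .$$
The rows of $W$ are $w_i^\top$ and the columns of $A$ are $a_i$. The noise has mean zero and is independent of $x$. Put $R=\max\{1,\max_i\|w_i\|+\max_i|b_i|\}$.

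The learner knows a number $n\ge10$ that bounds $d,k,m,R,\|A\|$ and $\|\xi\|$. Thus $\|f(x)\|\le n^3$. For $\epsilon\in(0,1)$ we write $L=\log(n/\epsilon)$.

An algorithm *learns to error $\epsilon$* if it returns $\hat f$ with $\mathbb E_x\|\hat f(x)-f(x)\|^2\le\epsilon$, with probability at least $9/10$ over the samples and any random weights. Time bounds count arithmetic operations. They also bound the sample size and the cost of evaluating $\hat f$.

### 2.2 Notations

We use $\|\cdot\|$ for Euclidean, Hilbert space and operator norms. The submatrix $A_S$ consists of the columns indexed by $S$, and $\mathsf S=\operatorname{diag}(s)$.

A matrix $P(x)$ of polynomials can be written as $P(x)v=\sum_jP_j(x^{\otimes j}\otimes v)$ for linear maps $P_j$. Let $\|P\|_\star$ be the minimum of $\sum_j2^j\|P_j\|$ over such representations. We use three facts.

1. The norm is submultiplicative, since a product $PQ$ is represented by the maps $P_j(I\otimes Q_l)$.
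2. We have $\|\mathsf S\|_\star\le2R$, since the vectors $w_i\otimes e_i$ are orthogonal.
3. Let $\phi(x)=(2^{-j}x^{\otimes j})_{j\ge0}$. Every scalar polynomial $p$ equals $\langle u,\phi(x)\rangle$ for some $u$ with $\|u\|\le\|p\|_\star$.

The corresponding kernel is $\mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle=(1-x^\top x'/4)^{-1}$. In particular $\|\phi(x)\|\le2$.

### 2.3 Decoders

Let $g(y)$ list all monomials in $y$ of degree at most $D\ge1$, starting with the constant $1$.

**Definition 1.** A *$(D,M,\eta)$-decoder* on a set $X$ consists of a polynomial matrix $H(x)$ and a scalar polynomial $q(x)$ such that, for all $x\in X$,
$$q(x)\ge1,\qquad q(x)\,\big\|H(x)g(f(x))-q(x)h(x)\big\|\le\eta .$$
The polynomial $q$ and every entry of $H$ must have $\|\cdot\|_\star\le M$.

The factor $q$ clears a denominator in Theorem 1(a) and equals $1$ elsewhere. A decoder depends on the unknown weights. It appears only in the analysis, and the algorithm never computes one.

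## 3 Our Algorithm

### 3.1 Warm-up: Full Column Rank

If $A$ has rank $k$, then $h=A^+f$ is an exact decoder of degree one. Each unit satisfies $h_i(h_i-s_i)=0$, which is linear in the pair $(f,ff^\top)$. Replacing $ff^\top$ by a larger positive semidefinite matrix relaxes this equation to $h_i(h_i-s_i)\le0$. The ReLU is the largest solution of this inequality, so it can be selected by a convex objective. The following lemma is a robust form of this observation.

**Lemma 1.** *If $v(v-s)\le e$ and $\tau>0$, then*
$$|v-\sigma(s)|\le\sigma(s)-v+2\tau+2e^2/\tau^3 .$$

*Proof.* This is clear if $v\le\sigma(s)$. Otherwise put $t=v-\sigma(s)>0$. Both $v$ and $v-s$ are at least $t$, so $t^2\le e$. Hence $t\le\tau+t^4/\tau^3\le\tau+e^2/\tau^3$. ∎

### 3.2 Learning Two-layer Networks

**A convex loss.** For each input we predict the matrix $Y_x^*=g(f(x))g(f(x))^\top$. It lies in
$$\mathcal C=\{Y\succeq0:\ Y_{11}=1,\ \operatorname{tr}Y\le2n^{6D}\}.$$
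For $Y\in\mathcal C$, let $\hat y(Y)$ consist of the entries of its first column that correspond to $y_1,\dots,y_m$. Let $\operatorname{out}(Y)$ be the projection of $\hat y(Y)$ onto the ball of radius $n^3$.

Given a decoder, put $\tau=\epsilon/(52n^5)$. Let $v$ be the first column of $HY$, and let $r_i=(HYH^\top)_{ii}-qs_iv_i$. Define
$$\ell_x(Y)=\sum_{i=1}^k\Big(\frac{2r_i^2}{\tau^3}-v_i\Big)+\frac{\|q\,\hat y(Y)-Av\|^2}{\tau}. \tag{2}$$
Since $v$, $r$ and $\hat y$ are linear in $Y$, this loss is convex.

**Lemma 2.** *If $\eta\le\epsilon^2/(2n)^{12}$, then for all $x\in X$ and $Y\in\mathcal C$,*
$$\|\operatorname{out}(Y)-f(x)\|^2\le2n^4\big(\ell_x(Y)-\ell_x(Y_x^*)\big)+\epsilon/2 .$$
*Moreover, $\ell_x(Y)=\langle U,\phi(x)\otimes Y\otimes Y\rangle$ on $\mathcal C$, where $\|U\|\le\mathrm{poly}(n^D,M,1/\epsilon)$.*

**Removing the noise.** Let $(\mathcal Np)(v)=\mathbb E\,p(v+\xi)$ act on polynomials of degree at most $2D$. The operator $I-\mathcal N$ lowers degree, so $\mathcal N^{-1}=\sum_{j=0}^{2D}(I-\mathcal N)^j$. The matrix
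$$\widetilde Y(y)=(\mathcal N^{-1}gg^\top)(y)$$
is computable from the noise moments of order at most $2D$, and $\mathbb E[\widetilde Y(y)\mid x]=Y_x^*$. For $D=1$, only the noise covariance is needed.

**Minimizing an unknown loss.** The learner cannot evaluate (2). Algorithm 1 below, run on $N$ samples, makes predictions $Y_t$ that are good for all losses of this form simultaneously.

**Lemma 3.** *Suppose $\ell_x(Y)=\langle U,\phi(x)\otimes Y\otimes Y\rangle$ is convex on $\mathcal C$ for every $x$. Then*
$$\frac1N\sum_{t=1}^N\mathbb E\big[\ell_{x_t}(Y_t)-\ell_{x_t}(Y^*_{x_t})\big]\le\frac{(nD)^{O(D)}\|U\|}{\sqrt N}.$$
*The algorithm takes time $\mathrm{poly}(N,(nD)^D)$. It suffices to know the noise moments within $(nD)^{-C_0D}/N$, for an absolute constant $C_0$.*

### 3.3 Constructing Decoders

**Rounding and correcting.** Each $h_i$ is either $0$ or $s_i$. A polynomial can move a rough estimate toward the nearer of these values, and the equation $Ah=f$ then corrects the result. In the following two settings, one round reduces the error by a power of $k$.

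*Setting A.* We have $0\le k-m\le k^{1-\delta}$ and $A=A_0O$. All $m$ singular values of $A_0$ lie in $[1/n,n]$, and $O$ is a uniformly random orthogonal matrix independent of $(A_0,W,b,\mathcal D)$. Every input in the support satisfies
$$\|s\|_\infty\le1,\qquad\|s\|^2\ge k^{1-c}. \tag{3}$$

*Setting B.* The $w_i$ and $a_i$ are unit vectors, $|w_i^\top w_j|\le k^{-\delta}$ and $|a_i^\top a_j|\le k^{-\delta}$ for $i\ne j$, and $k^{-c}\le|b_i|\le1$.

**Lemma 4.** *For each $\delta\in(0,1/2]$ there are $c\in(0,\delta/4)$ and $k_0$ with the following property. If $k\ge k_0$, then in either setting, for every integer $J\ge1$, there is a decoder on a set $X$ with*
$$D=O_\delta(J),\qquad M=n^{O_\delta(J)},\qquad\eta=k^{1/2-\delta J/20}.$$
*In Setting B, $X$ is the unit ball. In Setting A, each fixed $x$ satisfying (3) lies in $X$ with probability $1-\exp(-\Omega(k^{\delta/4}))$.*

**Solving for the units near their threshold.** A unit far from its threshold is well approximated by a polynomial in $x$. We can subtract the contributions of these units from $f$ and solve a linear system for the rest. Define
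$$S_\gamma(x)=\{i:|s_i(x)|<\gamma\},\qquad 0<\gamma\le1 .$$
This set can take exponentially many values as $x$ varies, but one polynomial handles all of them.

**Lemma 5.** *Let $B\in\mathbb R^{k\times m}$ satisfy $\|B\|\le n$, and put $C=I-BA$ and $K=2+\|C\|$. Suppose that for every $x\in X$ we have $\|s\|_\infty\le1$, and the principal submatrix of $C$ indexed by $S_\gamma(x)$ has norm at most $\theta\in(0,1)$. Then there is a decoder on $X$ with $D=1$, $\eta=\epsilon^2/(2n)^{12}$, and*
$$\log M=O\Big(\frac{\log(2R)}{\tau}\Big(L+T\log\frac K\tau\Big)\Big),$$
*where $T=O(1+L/\log(1/\theta))$ is an integer at least $2$ and $\tau=\gamma/(10\log4T)$.*

### 3.4 Detailed Algorithm and Guarantees

**Algorithm 1.** The input consists of $N$ samples, the degree $D$, and the noise moments.

1. For $t=1,\dots,N$:
   - For any input $x$, define
   $$\Psi_{t,x}(Y)=\sum_{l<t}\mathcal K(x,x_l)\,\langle Y,Y_l\rangle\,\langle Y,Y_l-\widetilde Y(y_l)\rangle .$$
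   - Let $Y_t(x)$ be the point $Y\in\mathcal C$ found by the Frank–Wolfe procedure of Appendix A. It satisfies
   $$\langle\nabla\Psi_{t,x}(Y),Y-Y'\rangle\le1\quad\text{for all }Y'\in\mathcal C. \tag{4}$$
   - Compute and store $Y_t=Y_t(x_t)$.
2. Return the function $\hat f(x)=\frac1N\sum_t\operatorname{out}(Y_t(x))$.

**Theorem 4.** *Suppose there is a $(D,M,\epsilon^2/(2n)^{12})$-decoder on a set of probability $1-\beta$. For a suitable $N=\mathrm{poly}((nD)^D,M,1/\epsilon)$, Algorithm 1 runs in time $\mathrm{poly}(N)$ and satisfies*
$$\mathbb E\|\hat f(x)-f(x)\|^2\le\epsilon+4n^6(N+1)\beta ,$$
*where the expectation is over the samples and a fresh input.*

*Proof.* Suppose first that $\beta=0$. The function $Y_t(\cdot)$ is independent of $x_t$. By Jensen's inequality and Lemmas 2 and 3, the expected error is at most $\epsilon/2+(nD)^{O(D)}\|U\|/\sqrt N$. This is at most $\epsilon$ for the stated $N$.

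In general, condition on all $N$ training inputs and the test input lying in the decoder's set. This event fails with probability at most $(N+1)\beta$, and the squared error never exceeds $4n^6$. ∎

We apply Theorem 4 with $\epsilon$ divided by a large constant and then use Markov's inequality. This gives the formal versions of Theorems 1 and 2.

**Theorem 5.** *For each $\delta\in(0,1/2]$ there are $c>0$ and $k_0$ with the following property. If $k\ge\max\{k_0,n^\delta\}$ and $\epsilon\ge\exp(-k^{c/2})$, then in Settings A and B, Algorithm 1 learns to error $\epsilon$ in time $(n/\epsilon)^{O_\delta(1)}$.*

*Proof.* Lemma 4 reaches the accuracy required by Theorem 4 with $J=O_\delta(L/\log k)$. Since $J=O_\delta(n)$ and $\log n\le\delta^{-1}\log k$, the running time is $(nJ)^{O_\delta(J)}\mathrm{poly}(1/\epsilon)=e^{O_\delta(L)}$.

In Setting B we have $\beta=0$. In Setting A we have $\mathbb E\beta\le\exp(-\Omega(k^{\delta/4}))$, while $L=O_\delta(k^{c/2})$. The term involving $\beta$ is therefore negligible for large $k_0$. ∎

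**Theorem 6.** *Let $\kappa\ge2$ and $\|A\|\ge1/n$. Suppose every input in the support satisfies $\|s\|_\infty\le1$ and*
$$\|Av\|\ge\|A\|\,\|v\|/\kappa\quad\text{for all }v\text{ supported on }S_\gamma(x).$$
*Given the noise covariance, Algorithm 1 learns to error $\epsilon$ in time*
$$(n/\epsilon)^{O\left(\gamma^{-1}\kappa^2\log(2R)\log^2(\kappa L/\gamma)\right)}.$$

*Proof.* Apply Lemma 5 with $B=A^\top/\|A\|^2$. Then $K\le3$, $\theta=1-\kappa^{-2}$ and $T=O(\kappa^2L)$. Now use Theorem 4. ∎

Lemma 5 also gives a third polynomial regime. Suppose $\|s\|_\infty\le1$, $\gamma$ and $R$ are constant, $\epsilon\ge n^{-O(1)}$, and $\|I-A_S^\top A_S\|\le n^{-\Omega(1)}$ for every $S=S_\gamma(x)$. Taking $B=A^\top$ gives $T=O(1)$ and $M=\mathrm{poly}(n)$, with no incoherence assumption on $W$.

**Unknown noise.** Labels at one fixed input have the same central moments as $\xi$. By Lemma 3, empirical estimates of these moments suffice. The noise distribution may therefore be unknown if $\mathcal D$ is mixed with a point mass of weight $\lambda$ at the origin. This adds a polynomial dependence on $1/\lambda$. For comparison, the smoothed analysis of Ge et al. mixes $\mathcal D$ with a Gaussian of weight $\lambda$.

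## 4 Conclusion

Two-layer networks can be learned without symmetry even when no linear function of the output recovers the hidden layer. A low-degree decoder that also sees the input is sufficient. Our exponents are large, and we make no claim of practical efficiency.

Three questions remain. Can the $\log\log$ factors in Theorem 6 be removed? Can unknown noise be handled without perturbing the distribution? Which further assumptions allow the weights to be recovered from the predictor?

## A Details of the Algorithm's Analysis

**Proof of Lemma 2.** Since $Y\succeq0$ and $Y_{11}=1$, we have $(HYH^\top)_{ii}\ge v_i^2$. Hence $v_i(v_i-qs_i)\le r_i$. Also $\sigma(qs_i)=qh_i$. Using $q\ge1$, Lemma 1 and the inequality $t\le\tau+t^2/\tau$, we get
$$\|\hat y(Y)-f\|\le\|q\hat y(Y)-Av\|+n\|v-qh\|_1\le n\big(\ell_x(Y)+q\|h\|_1+(2k+1)\tau\big).$$

At $Y=Y_x^*$ we have $v=qh+e$, where $q\|e\|\le\eta\le\tau^2/n$. Then $r_i=e_i(q|s_i|+e_i)$, so $\sum_ir_i^2\le4n^2\eta^2\le4\tau^4$. It follows that
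$$\ell_x(Y_x^*)+q\|h\|_1\le8\tau+\|e\|_1+\|Ae\|^2/\tau\le10\tau .$$
Combining the two displays gives $\|\hat y(Y)-f\|\le n(\ell_x(Y)-\ell_x(Y_x^*)+13n\tau)$. The first claim follows because $\|\operatorname{out}(Y)-f\|^2\le2n^3\|\hat y(Y)-f\|$.

For the second claim, replace the term $-v_i$ in (2) by $-v_iY_{11}$. This leaves the loss unchanged on $\mathcal C$ and makes it a quadratic form in $Y$. It has $n^{O(D)}$ coefficients, each a polynomial in $x$ with $\|\cdot\|_\star\le\mathrm{poly}(n,M,1/\epsilon)$. Fact 3 of Section 2.2 gives $U$. ∎

**Proof of Lemma 3.** Let $p$ be a monomial of degree at most $2D$, and let $j\le2D$. For independent copies $\xi_i$ of the noise,
$$(\mathcal N^jp)(y)=\mathbb E\,p(y+\xi_1+\dots+\xi_j).$$
This expands into at most $(2D+1)^{2D}$ products of coordinates of $y$ and noise moments, each of total order at most $2D$. Thus both $\|\widetilde Y(y)\|_F$ and its sensitivity to errors in the moments are $(nD)^{O(D)}$.

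Put $P=2n^{6D}$ and $\Gamma=2P(P+\sup\|\widetilde Y\|_F)=(nD)^{O(D)}$. For large $C_0$, the permitted moment errors give
$$\|\mathbb E[\widetilde Y\mid x]-Y_x^*\|_F\le1/(4N\Gamma P). \tag{5}$$
Define
$$Z_t=\sum_{l\le t}\phi(x_l)\otimes\operatorname{sym}\big(Y_l\otimes(Y_l-\widetilde Y(y_l))\big),$$
where $\operatorname{sym}$ averages the two orders of the factors. Each summand has norm at most $\Gamma$, and $\Psi_{t,x}(Y)=\langle Z_{t-1},\phi(x)\otimes Y\otimes Y\rangle$.

Taking $Y'=Y^*_{x_t}$ in (4) gives
$$2\langle Z_{t-1},\phi(x_t)\otimes Y_t\otimes(Y_t-Y^*_{x_t})\rangle\le1 .$$
By (5), replacing $Y^*_{x_t}$ by $\widetilde Y(y_t)$ increases the conditional expectation of the left side by at most $1$. Expanding $\|Z_t\|^2$ and summing over $t$ gives $\mathbb E\|Z_N\|^2\le N(\Gamma^2+2)$.

We may take $U$ symmetric in its last two factors. Convexity gives
$$\ell_{x_t}(Y_t)-\ell_{x_t}(Y^*_{x_t})\le2\langle U,\phi(x_t)\otimes Y_t\otimes(Y_t-Y^*_{x_t})\rangle .$$
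By (5) again, the expected sum over $t$ is at most $2\mathbb E\langle U,Z_N\rangle+\|U\|\le5\Gamma\|U\|\sqrt N$.

It remains to find a point satisfying (4). The quadratic form $\Psi=\Psi_{t,x}$ is bounded in absolute value by $\Gamma'=8N\Gamma P^2$ on both $\mathcal C$ and $\mathcal C-\mathcal C$. Start at a fixed point $Y\in\mathcal C$, and solve the semidefinite program
$$\max_{Y'\in\mathcal C}\langle\nabla\Psi(Y),Y-Y'\rangle$$
within $1/2$. If the value found is at most $1/2$, then (4) holds. Otherwise replace $Y$ by $Y+(Y'-Y)/(4\Gamma')$, which decreases $\Psi$ by at least $1/(16\Gamma')$, and repeat. The procedure stops after $O(\Gamma'^2)$ steps. ∎

## B Details of the Decoder Constructions

### B.1 From a Contraction to a Decoder

Composing a polynomial contraction $J$ times gives degree exponential in $J$. A power series for its fixed point achieves comparable accuracy with degree $O(J)$.

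**Lemma 6.** *Let $v_0(x,y,z)$ and $F(x,y,z,v)$ be $\mathbb R^k$-valued polynomial maps of degree at most $p_0$ in $(y,z,v)$, where $z$ is a scalar. Let $\lambda(x)$ be a polynomial with $0<\lambda_0\le\lambda(x)\le1$ on $X$. Assume that $\lambda$ and all coefficients of $v_0$ and $F$ have $\|\cdot\|_\star\le n^{p_0}$.*

*Let $\mathcal E$ be a subspace of $\mathbb C^k$, let $|\cdot|$ be the $\ell_2$ or $\ell_\infty$ norm, and let $0<r_0\le1$ and $0<\theta\le1/8$. Suppose that for each $x\in X$, after substituting $y=f(x)$ and $z=1/\lambda(x)$:*

1. *$F(h)=0$ and $F(h+\mathcal E)\subseteq\mathcal E$.*
2. *The map $v\mapsto v-F(v)$ is $\theta$-Lipschitz on $\{h+e:e\in\mathcal E,\ |e|\le r_0\}$.*
3. *$v_0-h\in\mathcal E$ and $|v_0-h|\le\theta r_0$.*

*Then for each $J\ge1$ there is a decoder on $X$ with*
$$D=p_0^2J,\qquad M=(n/\lambda_0)^{O_{p_0}(J)},\qquad\eta=\sqrt k\,\big(4\theta\lambda_0^{-2p_0^2}\big)^J .$$

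*Proof.* Put $\mathcal G(\Delta)=\Delta-F(v_0+\Delta)$. With $v=v_0+\Delta$, we have $\mathcal G(\Delta)=(v-F(v)-h)+(h-v_0)$. On the ball of radius $r_0/2$ in $\mathcal E$, this map is therefore $\theta$-Lipschitz and has norm at most $2\theta r_0$.

For complex $|\zeta|\le1/(4\theta)$, the map $\zeta\mathcal G$ sends that ball into itself with Lipschitz constant at most $1/4$. Its fixed point $\Delta(\zeta)$ is a uniform limit of polynomials in $\zeta$, so it has a Taylor expansion $\sum_{j\ge1}\zeta^j\Delta_j$. Cauchy's estimate gives $|\Delta_j|\le(4\theta)^jr_0/2$. By uniqueness, $\Delta(1)=h-v_0$. Hence
$$\Big\|v_0+\sum_{j\le J}\Delta_j-h\Big\|\le\sqrt k\,(4\theta)^J. \tag{6}$$

The coefficient $\Delta_j$ is the coefficient of $\zeta^{j-1}$ in $\mathcal G(\sum_{l<j}\zeta^l\Delta_l)$. By induction it is homogeneous of degree $j$ in the coefficients of $\mathcal G$, viewed as a polynomial in $\Delta$. Those coefficients have degree at most $p_0^2$ in $(y,z)$, so $\Delta_j$ has degree at most $p_0^2j$ in $(y,z)$.

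Extend $\|\cdot\|_\star$ to polynomials in $(x,y,z)$ by summing over the monomials in $(y,z)$. Let $M_0=n^{O_{p_0}(1)}$ bound the sum of the norms of all coefficients of $\mathcal G$. The same recursion shows by induction that $\sum_{l\le j}M_0^{-l}\|(\Delta_l)_i\|_\star\le1$ for every $i$ and $j$.

Take $q=(\lambda/\lambda_0)^{p_0^2J}$. After substituting $z=1/\lambda$, the expression $q\,(v_0+\sum_{j\le J}\Delta_j)$ is a polynomial in $(x,y)$ with the stated degree and norm. Multiplying (6) by $q^2\le\lambda_0^{-2p_0^2J}$ gives the stated accuracy. ∎

### B.2 Proof of Lemma 4

Fix $p=\lceil15/\delta\rceil$. Constants in this subsection depend only on $\delta$, and $k$ is sufficiently large.

**A rounding polynomial.** Let $\beta_p$ be the polynomial of degree $2p+1$ whose derivative is proportional to $t^p(1-t)^p$, with $\beta_p(0)=0$ and $\beta_p(1)=1$. Then $t^{p+1}$ divides $\beta_p(t)$, and $(1-t)^{p+1}$ divides $1-\beta_p(t)$. Define the homogeneous polynomial
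$$\psi(s,v)=s^{2p}v-s^{2p+1}\beta_p(v/s).$$
For $h\in\{0,s\}$, $|s|\le2$ and complex $|e|\le1$, the divisibility properties give
$$\psi(s,h+e)=s^{2p}e+\operatorname{rem}(e),\quad|\operatorname{rem}(e)|=O(|e|^{p+1}),\quad|\operatorname{rem}'(e)|=O(|e|^p). \tag{7}$$
We apply $\psi$ to vectors coordinatewise. The maps below meet the degree and norm requirements of Lemma 6 with some $p_0$ that depends only on $\delta$, for every $c\le1$. We choose $c=\delta/(40pp_0^2)$.

**Setting A.** Let $Q$ project onto $\ker A$, which is a uniformly random subspace of dimension $r=k-m$. Put $\lambda=\frac1k\sum_is_i^{2p}$. By (3) and Jensen's inequality, $1\ge\lambda\ge\lambda_0:=k^{-cp}$. Let $X$ consist of the inputs that satisfy (3) and
$$\|Q\mathsf S^{2p}Q-\lambda Q\|\le k^{-\delta/4},\qquad\|Qh\|_\infty\le k^{-\delta/4}. \tag{8}$$

We first bound the probability that (8) fails for a fixed $x$. The function $u\mapsto u^\top\mathsf S^{2p}u$ is $2$-Lipschitz on the unit sphere and has mean $\lambda$. Apply Lemma 7 to a fixed $1/4$-net of the unit sphere of $\mathbb R^r$, mapped into $\ker A$ by a uniformly random orthonormal frame. The first bound then fails with probability at most $9^r\exp(-\Omega(k^{1-\delta/2}))=\exp(-\Omega(k^{1-\delta/2}))$.

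For a fixed unit vector $u$, the variable $\|Qu\|$ is distributed as a $1$-Lipschitz function on the sphere with mean square $r/k$. By Lemma 7 its variance is $O(1/k)$, and it lies within $k^{\delta/8-1/2}$ of $\sqrt{r/k}$ except with probability $\exp(-\Omega(k^{\delta/4}))$. On this event,
$$|u^\top(Q-\tfrac rkI)u|\le3k^{-1/2-3\delta/8}.$$
If $h\ne0$, apply this in the directions of the sum and difference of $h/\|h\|$ with each standard basis vector. Polarization and $\|h\|\le\sqrt k$ give $\|Qh\|_\infty\le k^{-\delta}+3k^{-3\delta/8}$. A union bound proves the claimed probability.

Now fix $x\in X$. Let $\mathcal E$ be the complexification of $\ker A$, with the $\ell_2$ norm. Define
$$F(v)=zQ\psi(s,v),\qquad G=zQ\mathsf S^{2p}Q,\qquad v_0=A^+y-\sum_{j=0}^{p-1}(Q-G)^jF(A^+y).$$
Substitute $y=f(x)$ and $z=1/\lambda$. Condition 1 of Lemma 6 is immediate. By (8), $\|Q-G\|\le k^{-\delta/5}$. By (7), for $e\in\mathcal E$,
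$$F(h+e)=Ge+Q\operatorname{rem}(e)/\lambda .$$
Thus condition 2 holds with $r_0=1/k$ and $\theta=2k^{-\delta/5}$.

For condition 3, note that $A^+y=h+e$ with $e=-Qh$. Summing the geometric series gives
$$v_0-h=(Q-G)^pe-\sum_{j=0}^{p-1}(Q-G)^jQ\operatorname{rem}(e)/\lambda .$$
This vector lies in $\mathcal E$. By (7) and (8), its norm is $O(\sqrt k\,k^{-\delta p/5})=O(k^{-5/2})$, which is at most $\theta r_0$. Finally, $4\theta\lambda_0^{-2p_0^2}\le k^{-\delta/20}$, so Lemma 6 gives the decoder.

**Setting B.** Put $\mu=k^{-\delta}$, $t_i=w_i^\top x$ and $\nu=k^{c(4p+1)}\le\mu^{-1/8}$. The Gram matrix of the vectors $w_i^{\otimes p}$ has norm at most $1+k\mu^p\le2$. Therefore
$$\sum_it_i^{2p}\le2\quad\text{whenever }\|x\|\le1. \tag{9}$$

Let $\pi_i=\beta_{2p}(-t_i/b_i)$. Since $-t_i/b_i=1-s_i/b_i$, the quotient $\omega_i=(1-\pi_i)/s_i^{2p}$ is a polynomial in $x$. The degree and divisibility properties of $\beta_{2p}$ give $|\pi_i|=O(\nu t_i^{2p})$ and $|\omega_i|=O(\nu)$. Define
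$$\varphi(v)_i=v_i-\omega_i\psi(s_i,v_i),\qquad F(v)=v-A^\top y-(I-A^\top A)\varphi(v).$$
By (7), $\varphi(h+e)_i=h_i+\pi_ie_i-\omega_i\operatorname{rem}(e_i)$. In particular $F(h)=0$ when $y=f(x)$.

Take $\mathcal E=\mathbb C^k$ with the $\ell_\infty$ norm, $\lambda=\lambda_0=1$, $r_0=\mu^{1/2}$ and $\theta=\mu^{1/4}$. Every entry of $I-A^\top A$ has absolute value at most $\mu$. By (7) and (9), the Lipschitz constant in condition 2 is at most
$$\mu\sum_i\big(|\pi_i|+O(|\omega_i|r_0^p)\big)=O\big(\mu\nu(1+k\mu^{p/2})\big)=O(\mu^{7/8})\le\theta .$$

For the initial estimate, put $\bar h_i=s_i$ if $b_i>0$ and $\bar h_i=0$ otherwise. Let $v_0=A^\top y+(I-A^\top A)\bar h$. We have
$$|h_i-\bar h_i|\le\mathbf 1\{|t_i|\ge|b_i|\}\le\nu t_i^{2p}.$$
Since $v_0-h=(I-A^\top A)(\bar h-h)$, equation (9) gives $\|v_0-h\|_\infty\le2\mu\nu\le\theta r_0$. Lemma 6 applies, and $4\theta\le k^{-\delta/20}$. ∎

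### B.3 Proof of Lemma 5

Choose the least integer $T\ge2$ with $\sqrt k\,K\theta^{T-1}\le\eta/4$. Since $K\le3+n^2$, it has the stated size. Put $\Lambda=\log(4nTK^T/\eta)=O(L+T\log K)$.

**An analytic cutoff.** Let $\Phi$ be the standard Gaussian distribution function, extended to an entire function. Put $a=\sqrt{2\Lambda/T}$ and $l=\log4T$. For a scalar $t$, define
$$u(t)=\Phi\big(a\sinh(l(2t/\gamma-1))\big),\qquad\pi(t)=1-u(t)-u(-t),\qquad\chi(t)=t\,u(t).$$
Since $\sinh l\ge T$, the Gaussian tail bound gives $u(t)\le e^{-\Lambda}$ for $t\le0$ and $1-u(t)\le e^{-\Lambda}$ for $t\ge\gamma$. Also $\pi(t)=u(t+\gamma)-u(t)$, and $u$ is increasing. Thus, on $[-1,1]$,
$$0\le\pi\le1,\qquad\pi(t)\le e^{-\Lambda}\text{ if }|t|\ge\gamma,\qquad|(1-\pi)\sigma-\chi|\le e^{-\Lambda}. \tag{10}$$

We next bound these functions off the real line. Integrating $\Phi'$ vertically gives
$$|\Phi(\zeta_1+i\zeta_2)|\le1+|\zeta_2|e^{(\zeta_2^2-\zeta_1^2)/2}\le1+e^{\zeta_2^2-\zeta_1^2/2}.$$
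If $\zeta_1+i\zeta_2=a\sinh(t_1+it_2)$ with $|t_2|\le1/2$, then
$$\zeta_2^2=a^2\sin^2t_2+\zeta_1^2\tan^2t_2\le a^2/4+\zeta_1^2/2 .$$
Hence $|u(t)|\le2e^{\Lambda/(2T)}$ on the strip $|\operatorname{Im}t|\le\gamma/(4l)$.

For $\tau=\gamma/(10l)$, this strip contains the Bernstein ellipse of parameter $e^{2\tau}$, and $|\pi|,|\chi|\le5e^{\Lambda/(2T)}$ on that ellipse. By Lemma 8, the Chebyshev coefficients $c_j$ of either function satisfy
$$\sum_j|c_j|e^{\tau j}\le V:=20e^{\Lambda/(2T)}/\tau. \tag{11}$$

**A series for the hidden layer.** Put $\Pi=\pi(\mathsf S)$. Since $h=Bf+Ch$, equation (10) gives
$$h=\Pi Ch+\Pi Bf+\chi(\mathsf S)\mathbf 1+e,\qquad\|e\|\le\sqrt k\,e^{-\Lambda}.$$
Iterating $T$ times,
$$h=\sum_{j=0}^{T-1}(\Pi C)^j\big(\Pi Bf+\chi(\mathsf S)\mathbf 1\big)+\sum_{j=0}^{T-1}(\Pi C)^je+(\Pi C)^Th. \tag{12}$$
The middle term has norm at most $\eta/4$.

For the last term, let $\Pi'$ agree with $\Pi$ on $S_\gamma(x)$ and vanish elsewhere, so that $\|\Pi-\Pi'\|\le e^{-\Lambda}$. In $(\Pi'C)^T$, all but the last copy of $C$ are restricted on both sides to $S_\gamma(x)$. Hence $\|(\Pi'C)^T\|\le K\theta^{T-1}$. By telescoping, $\|(\Pi C)^T-(\Pi'C)^T\|\le TK^Te^{-\Lambda}$. The last term of (12) therefore has norm at most $\eta/2$.

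**Truncation.** Each product in the first sum of (12) contains at most $T$ factors $\pi(\mathsf S)$ or $\chi(\mathsf S)$. Expand them in Chebyshev polynomials $\mathsf T_j(\mathsf S)$, and keep the terms whose indices sum to at most $\Omega_0$.

On $X$ we have $\|\mathsf T_j(\mathsf S)\|\le1$. By (11), the discarded terms have total norm at most $2n^3T(KV)^Te^{-\tau\Omega_0}$. This is at most $\eta/4$ for some
$$\Omega_0=O\big(\tau^{-1}(L+T\log(K/\tau))\big).$$
The retained expression is polynomial in $x$ and affine in $f$, and it is within $\eta$ of $h$.

Finally, the Chebyshev recurrence and $\|\mathsf S\|_\star\le2R$ give $\|\mathsf T_j(\mathsf S)\|_\star\le(5R)^j$. We may thus take $q=1$ and $M=nT(KV)^T(5R)^{\Omega_0}$. ∎

## C Smoothed Analysis

In this section $\mathcal D$ is fixed before the random weights are drawn. The number $n$ bounds $d,k,m,\|\xi\|$ and, where it appears, $1/\rho$. The remaining norm bounds hold with $n$ replaced by a fixed power of $n$, except with probability $e^{-\Omega(m)}$. Put $\alpha=k/m\ge1$, and let $G$ be an $m\times k$ standard Gaussian matrix.

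**Theorem 7.** *In each case below, Algorithm 1 learns to error $\epsilon$ in time $\mathcal T$, given the noise covariance, provided that $m\ge C_1\log\mathcal T$ for an absolute constant $C_1$.*

*(a) Let $\|w_i\|\le1$, $|b_i^0|\le1$, $\|A^0\|\le\sqrt\alpha$ and $0<\rho\le1$. Put $A=A^0+\rho G/\sqrt m$, and obtain $b$ by adding independent uniform variables on $[-\rho,\rho]$ to $b^0$. Then*
$$\mathcal T=(n/\epsilon)^{O(\alpha^2\rho^{-3}\log^2(\alpha L/\rho))}.$$

*(b) Let $\mathcal D$ be supported on the unit sphere, let $W$ be standard Gaussian and independent of $G$, and put $b=0$ and $A=G/\sqrt m$. Then $\mathcal T=\exp(O((\alpha L)^6))$.*

*Proof.* (a) Fix $x$. The events $|s_i|<\rho/(8\alpha)$ are independent, and each has probability at most $1/(8\alpha)$. By Chernoff's bound, except with probability $e^{-\Omega(m)}$, the corresponding indices lie in a set $S$ of size $\lfloor m/4\rfloor$. This set is independent of $G$.

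Project $A_S$ onto the orthogonal complement of the column span of $A_S^0$. The result is $\rho/\sqrt m$ times a standard Gaussian matrix with at least $3m/4$ rows. Lemma 9 gives $\sigma_{\min}(A_S)\ge\rho/4$ and $\|A\|\le4\sqrt\alpha$, except with probability $e^{-\Omega(m)}$.

Divide $(W,b)$ by $3$ and multiply $A$ by $3$. The hypotheses of Theorem 6 now hold at $x$ with $R=1$, $\gamma=\rho/(24\alpha)$ and $\kappa=16\sqrt\alpha/\rho$. The decoder in its proof is thus valid outside a set of expected measure $e^{-\Omega(m)}$. Theorem 4 and $m\ge C_1\log\mathcal T$ finish the proof.

(b) For fixed $x$, the $s_i$ are independent standard Gaussians. The preceding argument applies with $A^0=0$ and $\rho=1$, except for the bound on $\|s\|_\infty$.

Put $L_1=C_2(\alpha L)^3$. Then $\|s\|_\infty\le L_1$ except with probability $2ke^{-L_1^2/2}$. After rescaling by $L_1$ we have $\gamma=1/(8\alpha L_1)$, $\kappa=16\sqrt\alpha$ and $R\le n$. The logarithm of the running time is
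$$O\big((\alpha L)^2L_1\log^2(\alpha LL_1)\big).$$
For large $C_2$ this is an arbitrarily small constant multiple of $L_1^2$. Both exceptional probabilities are then negligible in Theorem 4, and the running time is $\exp(O((\alpha L)^6))$. ∎

**Examples of Setting A.** A Gaussian $A$ is invariant under right multiplication by orthogonal matrices. By Lemma 9, its singular values are polynomially bounded above and below with probability $0.99$. Condition (3) holds in both of the following situations.

- Let $W$ be standard Gaussian, $b=0$ and $\|x\|=1$. After dividing $W$ by $k^{c/3}$, Gaussian tail bounds show that (3) fails with probability $\exp(-\Omega(k^{2c/3}))$.
- Let $\|s\|_\infty\le1/2$, and perturb each bias uniformly within $\rho=k^{-c/3}$. By Chernoff's bound, at least $k/4$ units have $|s_i|\ge\rho/2$ except with probability $e^{-\Omega(k)}$. This implies (3) for large $k$.

The running time in Theorem 5 is $\exp(O_\delta(k^{c/2}))$, so Theorem 4 absorbs these failure probabilities. In both examples, polynomial-time learning therefore holds for every fixed distribution on the stated inputs.

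## D Tools

**Lemma 7** (Vershynin, 2018, Chapters 4 and 5). *If $F$ is $\ell$-Lipschitz on the unit sphere of $\mathbb R^k$ and $u$ is uniform on that sphere, then*
$$\Pr[|F(u)-\mathbb EF|>t]\le2\exp(-\Omega(kt^2/\ell^2)).$$
*The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.*

**Lemma 8** (Trefethen, 2013, Theorem 8.1). *Suppose $F$ is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $e^t$, which has foci $\pm1$ and semi-axes $\cosh t$ and $\sinh t$. Then its Chebyshev coefficients satisfy $|c_j|\le2Me^{-tj}$.*

**Lemma 9** (Davidson and Szarek, 2001; Edelman, 1988). *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. Each of the bounds*
$$\sigma_{\min}(G)\ge\sqrt p-\sqrt q-t,\qquad\|G\|\le\sqrt p+\sqrt q+t$$
*fails with probability at most $e^{-t^2/2}$. Moreover, $\Pr[\sigma_{\min}(G)\le t/\sqrt q]=O(t)$.*
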